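# PSEUDOMONOTONICITY OF THE BREGMAN RESIDUAL AND THE BREGMAN CQ ALGORITHM FOR INCONSISTENT SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman projection algorithm of Liu and Cho for split variational inequalities couples its two spaces through the residual $R_Q=\nabla g-\nabla g\circ\Pi_Q^g$. We determine when this operator is pseudomonotone. For a Legendre function $g$ on a real Hilbert space whose gradient is a homeomorphism, $R_Q$ is pseudomonotone for every closed convex set $Q$ if and only if the dimension is at most two or the graph of $g$ lies on a quadric. No second derivatives are assumed. We then study the algorithm on split feasibility problems that may have no solution. If $g$ is strongly convex with a Lipschitz continuous gradient, the algorithm with small constant step sizes converges strongly on every problem that has a generalized solution if and only if the image space has dimension at most two or $g$ is quadratic. Convergence also holds for $g(y)=\sqrt{1+\|y\|^2}$.

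**Keywords.** Bregman projection; CQ algorithm; Inconsistent split feasibility problem; Pseudomonotone operator; Quadric.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Gamma:=\{x\in C\mid Ax\in Q\}.$$
The standard method is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\alpha A^*(I-P_Q)Ax_n\big).$$
With noisy data, $\Gamma$ may be empty. The CQ algorithm tolerates this because $I-P_Q$ is the gradient of a convex function. For $0<\alpha<2/\|A\|^2$, it converges weakly to a minimizer of $\operatorname{dist}(Ax,Q)$ over $C$ whenever one exists; see [2, 3] and the survey [4].

Lorenz, Schöpfer and Wenger [5] and Hao and Zhao [6] used a Bregman distance in $H_1$ while keeping the metric projection in $H_2$. Liu and Cho [7] used Bregman distances in both spaces to solve split variational inequalities with pseudomonotone operators $F_1$ and $F_2$. For $F_1=F_2=0$, their method is a Halpern-type CQ algorithm in which $I-P_Q$ is replaced by the *Bregman residual*
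$$R_Q(y):=\nabla g(y)-\nabla g(\Pi_Q^g y).\tag{1.1}$$
Their analysis assumes that a solution exists. Without this assumption, the natural targets are the fixed points of the projected step. These form the set of *generalized solutions*
$$\Omega:=\{x\in C\mid \langle A^*R_Q(Ax),z-x\rangle\ge0,\ \forall z\in C\},\tag{1.2}$$
which equals $\Gamma$ when $\Gamma\ne\emptyset$. Thus the method contains a third variational inequality besides those for $F_1$ and $F_2$. This suggests the following question.

*Is $R_Q$ also pseudomonotone, and does the algorithm find a point of $\Omega$ when $\Gamma=\emptyset$?*

Earlier Bregman methods for inconsistent problems rest on an objective function. Censor, De Pierro and Zaknoon [8] followed the gradients of Bregman distances to the sets. Bauschke, Combettes and Noll [9] alternated left and right proximity operators of a jointly convex distance, and Noll [10] treated alternating projections between nonconvex sets. For recent work, see Zhang et al. [11] and Censor and Dey [12]; the latter observe that $y\mapsto D_g(\Pi_Q^gy,y)$ need not be convex. For smooth $g$, the gradient of this function is $\nabla^2g(y)(y-\Pi^g_Qy)$, which differs from (1.1). To our knowledge, the question above has not been considered.

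Our results concern *kernels*, that is, Legendre functions whose gradient is a homeomorphism.

(i) All residuals of a kernel are pseudomonotone if and only if the dimension is at most two or its graph lies on a quadric (Theorem 3.1). In dimension at least three, all are monotone if and only if the kernel is quadratic (Corollary 3.1).

(ii) Suppose that $\Omega\neq\emptyset$ and $\nabla g$ is Lipschitz continuous on $H_2$. With small step sizes bounded away from zero, the algorithm converges strongly for quadric kernels that are strongly convex on bounded sets. It also does so for all strongly convex kernels when $\dim H_2\le2$ (Theorem 4.1).

(iii) Suppose that $\dim H_2\ge3$ and that $\nabla g$ is locally Lipschitz continuous and locally strongly monotone. If $g$ is not quadric, there is a compact problem with a unique generalized solution on which the algorithm fails to converge from all other nearby points of $C$, however small the constant step size (Theorem 4.2).

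The geometry behind (i) is related to Kubota's theorem that a convex body with homothetic parallel sections is an ellipsoid; see [13, 14] for related characterizations. Here only vertical sections of a graph are available, so we give a direct proof. Weighted Bregman distances, which appear in Lemma 3.1, are the conformal divergences of [15]. That lemma is close to classical affine differential geometry [16], and we claim no novelty for it.

Section 2 collects the tools. Section 3 classifies the kernels, and Section 4 treats the algorithm. Examples and a summary follow in Sections 5 and 6.

## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. An operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

A *kernel* is a Legendre function $g:H\to(-\infty,\infty]$, in the sense of [17], such that $\nabla g$ is a norm homeomorphism from $U:=\operatorname{int}\operatorname{dom}g$ onto $\operatorname{int}\operatorname{dom}g^*$. It is strictly convex on $U$, and $(\nabla g)^{-1}=\nabla g^*$. Every Legendre function in finite dimension is a kernel [18, Theorem 26.5]. So is every finite, strongly convex, Fréchet differentiable function, and this covers the functions in [7]. By the subdifferential chain rule, the restriction of a kernel to a finite-dimensional affine subspace meeting $U$ is a kernel.

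For $x\in U$, write
$$\xi_x:=\nabla g(x),\qquad \hat x:=(x,g(x)),\qquad D(y,x)=D_g(y,x):=g(y)-g(x)-\langle\xi_x,y-x\rangle.$$
The three point identity reads
$$D(z,q)=D(y,q)+\langle\xi_y-\xi_q,z-y\rangle+D(z,y).\tag{2.1}$$

We call a kernel

(i) *quadratic* if it agrees on $U$ with a continuous polynomial of degree two;

(ii) *quadric* if a nonzero continuous polynomial of degree at most two on $H\times\mathbb R$ vanishes at $\hat x$ for all $x\in U$;

(iii) *regular* if $\nabla g$ is locally Lipschitz continuous and locally strongly monotone on $U$.

Throughout, $Q$ is a closed convex set meeting $U$.

**Lemma 2.1.** [17, Corollary 7.9] *For $y\in U$, the function $D(\cdot,y)$ has a unique minimizer $\Pi_Qy=\Pi_Q^gy$ over $Q$, and it lies in $U$.*

By first-order optimality, $q=\Pi_Qy$ is characterized in $Q\cap U$ by
$$\langle\xi_y-\xi_q,z-q\rangle\le0,\quad\forall z\in Q.\tag{2.2}$$
Consequently,
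$$\langle R_Q(y),y-z\rangle\ge\langle R_Q(y),y-\Pi_Qy\rangle>0,\quad\forall y\in U\setminus Q,\ z\in Q.\tag{2.3}$$
This proves that $\Omega=\Gamma$ when $\Gamma\ne\emptyset$ and $A(C)\subset U$. For $q=\Pi_Qy$ and $q'=\Pi_Qy'$, (2.2) also gives
$$\langle\xi_q-\xi_{q'},q-q'\rangle\le\langle\xi_y-\xi_{y'},q-q'\rangle.\tag{2.4}$$
If $g$ is regular and $y$ is fixed, the left side is at least $c\min\{\|q-q'\|,\|q-q'\|^2\}$ for some $c>0$. Hence $\Pi_Q$ is continuous, and then (2.4) shows that it is locally Lipschitz continuous.

For any kernel and any hyperplane $K=\{\langle\nu,\cdot\rangle=c\}$ meeting $U$, we have $\Pi_Kx=\nabla g^*(\xi_x+t\nu)$, where $t$ solves
$$\langle\nu,\nabla g^*(\xi_x+t\nu)\rangle=c.\tag{2.5}$$
The left side is jointly continuous and strictly increasing in $t$. Therefore $\Pi_Kx$ depends continuously on $(x,c)$. If $K'$ is parallel to $K$ and meets $U$, then $\Pi_K:K'\cap U\to K\cap U$ is a bijection with inverse $\Pi_{K'}$.

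**Lemma 2.2.** [18, Theorems 10.8 and 25.7] *Let $h_j$ be differentiable convex functions on an open convex set $O\subset\mathbb R^m$, and let $h$ be differentiable on $O$. If $h_j\to h$ on a dense subset of $O$, then $\nabla h_j\to\nabla h$ uniformly on compact subsets of $O$.*

**Lemma 2.3.** *Let $O\subset\mathbb R^m$ be open and connected, with $m\ge2$. If $Z:O\to\mathbb R^m$ is locally Lipschitz continuous and $Z'(x)\in\mathbb RI$ almost everywhere, then $Z(x)=\rho x+e$ for constants $\rho\in\mathbb R$ and $e\in\mathbb R^m$.*

*Proof.* On each box in $O$, the component $Z_i$ depends only on $x_i$. Since $Z_i'(x_i)=Z_j'(x_j)$ almost everywhere, these derivatives equal one constant. Connectedness completes the proof. □

**Lemma 2.4.** [19] *Let $F$ be continuous and pseudomonotone on a closed convex set $C$, and let $x\in C$. Then $\langle Fx,z-x\rangle\ge0$ for all $z\in C$ if and only if $\langle Fz,z-x\rangle\ge0$ for all $z\in C$. In particular, these points $x$ form a closed convex set.*

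**Lemma 2.5.** [20] *Let $a_n\ge0$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$, and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ along every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Pseudomonotonicity of the Bregman Residual

We begin with quadric kernels.

**Lemma 3.1.** *A kernel is quadric if and only if there is $w:U\to(0,\infty)$ such that*
$$w(x)D(y,x)=w(y)D(x,y),\quad\forall x,y\in U.\tag{3.1}$$
*Such a function $w$ is continuous. It is constant if and only if $g$ is quadratic.*

*Proof.* After a translation and the subtraction of an affine function, we have $0\in U$, $g(0)=0$ and $\xi_0=0$. The vectors $\hat x$ span $H\times\mathbb R$ algebraically, because $g(x)+g(-x)>0$ for small $x\ne0$.

Let $\Theta$ be a polynomial as in the definition, with Hessian $S$. Differentiating $\Theta(\hat x)=0$ gives $\nabla\Theta(\hat x)=w(x)(\xi_x,-1)$ for a scalar $w(x)$. Taylor's formula yields
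$$w(x)D(y,x)=\tfrac12\langle S(\hat y-\hat x),\hat y-\hat x\rangle,\tag{3.2}$$
which is symmetric in $x$ and $y$. Thus $w$ has a constant strict sign or vanishes identically. In the latter case, the affine map $\nabla\Theta$ vanishes on the graph, hence everywhere, and $\Theta=0$. So (3.1) holds, after a change of sign if necessary.

Conversely, assume (3.1) with $w(0)=1$. Then $w(x)D(0,x)=g(x)$, and therefore
$$w(x)D(y,x)=g(x)+g(y)-\langle s(x),\hat y\rangle,\qquad s(x):=(w(x)\xi_x,\,1-w(x)).$$
Hence $\langle s(x),\hat y\rangle=\langle\hat x,s(y)\rangle$. Every linear relation among the $\hat x$ thus holds among the $s(x)$, so $\hat x\mapsto s(x)$ extends to a symmetric linear operator $S$ on $H\times\mathbb R$. It is bounded by the Hellinger–Toeplitz theorem. Taking $y=x$ gives the quadric equation $\langle S\hat x,\hat x\rangle=2g(x)$.

Continuity follows from $w(x)=w(y)D(x,y)/D(y,x)$ for $x\ne y$. If $w\equiv1$, the range of $S$ lies in $H\times\{0\}$. Then $S(0,1)=0$ by symmetry, so $\xi_x$ is linear in $x$. Conversely, a quadratic kernel has a symmetric distance, so $w$ is constant. □

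The weight $w$ turns the Bregman distance to $Q$ into a convex function whose gradient is a positive multiple of $R_Q$.

**Lemma 3.2.** *Let $g$ be quadric, and put $\Phi_Q(y):=w(y)D(\Pi_Qy,y)$. For all $y,z\in U$,*
$$0\le\Phi_Q(z)-\Phi_Q(y)-w(\Pi_Qy)\langle R_Q(y),z-y\rangle\le w(\Pi_Qy)D(z,y).\tag{3.3}$$
*Thus $\Phi_Q$ is convex and $\nabla\Phi_Q(y)=w(\Pi_Qy)R_Q(y)$. Moreover, for all $p,y,z\in U$,*
$$\langle R_Q(p),z-p\rangle\ge0\ \Longrightarrow\ \langle R_Q(y),p-z\rangle\le D(z,y).\tag{3.4}$$

*Proof.* Let $q=\Pi_Qy$. By (3.1),
$$\Phi_Q(y)=w(q)D(y,q),\qquad \Phi_Q(z)\le w(z)D(q,z)=w(q)D(z,q).$$
The upper bound in (3.3) now follows from (2.1).

Next, let $K$ and $K'$ be parallel hyperplanes meeting $U$. The values of $R_K$ are normal to $K'$, and $w\circ\Pi_K$ is bounded on each segment in $K'\cap U$. For $x,x'$ in such a segment, the upper bound applied in both directions gives
$$|\Phi_K(x')-\Phi_K(x)|\le c\big(D(x',x)+D(x,x')\big)=c\langle\xi_{x'}-\xi_x,x'-x\rangle=o(\|x'-x\|).$$
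Hence $\Phi_K$ is constant on $K'\cap U$.

For the lower bound, put $\nu=R_Q(y)$. If $\langle\nu,z-q\rangle\le0$, then
$$\Phi_Q(y)+w(q)\langle\nu,z-y\rangle\le w(q)\big(D(y,q)+\langle\nu,q-y\rangle\big)=-w(q)D(q,y)\le\Phi_Q(z).$$
Otherwise, let $K=q+\nu^\perp$, $K'=z+\nu^\perp$ and $z'=\Pi_{K'}q$, so that $\Pi_Kz'=q$. The point $\Pi_Kz$ is also the projection of $z$ onto the half-space $\{\langle\nu,\cdot-q\rangle\le0\}$, which contains $Q$. Therefore, by (2.1),
$$\Phi_Q(z)\ge\Phi_K(z)=\Phi_K(z')=w(q)D(z',q)\ge w(q)\big(D(y,q)+\langle\nu,z'-y\rangle\big).$$
Since $\langle\nu,z'\rangle=\langle\nu,z\rangle$, this proves (3.3).

Finally, if $\langle R_Q(p),z-p\rangle\ge0$, three applications of (3.3) give
$$w(q)\langle\nu,p-y\rangle\le\Phi_Q(p)-\Phi_Q(y)\le\Phi_Q(z)-\Phi_Q(y)\le w(q)\big(\langle\nu,z-y\rangle+D(z,y)\big).$$
This is (3.4). □

In the plane, a different argument applies to every kernel.

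**Lemma 3.3.** *If $\dim H\le2$, then $R_Q$ is pseudomonotone. If, in addition, $g$ is finite and $\varsigma$-strongly convex with an $L$-Lipschitz continuous gradient, then*
$$\langle R_Q(p),z-p\rangle\ge0\ \Longrightarrow\ \langle R_Q(y),p-z\rangle\le L(1+L/\varsigma)^2\|z-y\|^2.\tag{3.5}$$

*Proof.* Put $q_1=\Pi_Qp$, $q_2=\Pi_Qy$, $r_1=R_Q(p)$ and $r_2=R_Q(y)$. Suppose that
$$\langle r_1,z-p\rangle\ge0>\langle r_2,z-p\rangle.\tag{3.6}$$
We claim that one of the following holds:

(a) $\langle\xi_p-\xi_y,p-z\rangle\le0$;

(b) $r_1\ne0$ and $\langle r_1,y-q_1\rangle\le0$;

(c) $\langle r_2,p-q_2\rangle\le0$.

If $r_1=0$, then $p\in Q$ and (c) holds. If $r_2$ is a multiple of $r_1\neq0$, the multiple is negative by (3.6), and (c) follows from (2.3). Otherwise $r_1,r_2$ form a basis, and we write
$$\xi_{q_1}-\xi_{q_2}=sr_1-tr_2,\qquad \xi_p-\xi_y=(s+1)r_1-(t+1)r_2.$$
If $s,t<0$, then (2.2) gives $\langle\xi_{q_1}-\xi_{q_2},q_1-q_2\rangle\le0$. This forces $q_1=q_2$ and $s=t=0$, a contradiction. Thus $\max\{s,t\}\ge0$.

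If $s,t\ge-1$, then (3.6) gives (a). If $t<-1$, then $s\ge0$ and
$$0\le\langle\xi_{q_1}-\xi_y,q_1-y\rangle=-s\langle r_1,y-q_1\rangle+(t+1)\langle r_2,y-q_1\rangle.$$
The last term is negative by (2.3), so (b) holds. If $s<-1$, the same computation for $q_2$ and $p$ gives (c). The claim is proved.

For $z=y$, case (a) forces $p=y$, contrary to (3.6). Cases (b) and (c) contradict (2.3) and (3.6). Hence $R_Q$ is pseudomonotone.

To prove (3.5), we may assume (3.6). Put $\kappa=L/\varsigma$ and $d=\|z-y\|$. We use the Baillon–Haddad inequality $\|\xi_x-\xi_{x'}\|^2\le L\langle\xi_x-\xi_{x'},x-x'\rangle$.

In case (a), it gives $\|\xi_p-\xi_y\|\le Ld$. Strong convexity and (2.4) then give $\|p-y\|\le\kappa d$ and $\|q_1-q_2\|\le\kappa d$. Thus
$$\langle r_2,p-z\rangle\le\langle r_2-r_1,p-z\rangle\le L(1+\kappa)^2d^2.$$

In case (b), $\|r_1\|^2/L\le\langle r_1,p-q_1\rangle\le\langle r_1,z-y\rangle$. Hence $\|p-q_1\|\le\kappa d$, and (2.2) yields $\langle r_2,p-q_2\rangle\le\kappa d\|r_2\|$. This last inequality also holds in case (c). In both cases,
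$$\begin{aligned}\langle r_2,p-z\rangle&=\langle r_2,p-q_2\rangle-\langle r_2,y-q_2\rangle+\langle r_2,y-z\rangle\\&\le(1+\kappa)d\|r_2\|-\|r_2\|^2/L\le L(1+\kappa)^2d^2/4.\end{aligned}$$
This proves (3.5). □

For the converse, we use the following property.

**(P)** For all parallel hyperplanes $K,K'$ meeting $U$ and all $q_1,q_2\in K'\cap U$, one has $\Pi_Kq_2-\Pi_Kq_1\in\mathbb R(q_2-q_1)$.

**Lemma 3.4.** *If $R_Q$ is pseudomonotone for every segment $Q\subset U$, then* (P) *holds.*

*Proof.* Suppose that (P) fails, and put $p_i=\Pi_Kq_i$. Orient the common normal $\nu$ from $K'$ towards $K$. Then $\xi_{p_i}=\xi_{q_i}+t_i\nu$ with $t_i>0$. Choose $m\perp q_2-q_1$ with $\langle m,p_2-p_1\rangle<0$.

By the strict monotonicity in (2.5) and the intermediate value theorem, for small $\varepsilon>0$ there are numbers $t_\varepsilon\to t_2$ such that
$$p_\varepsilon:=\nabla g^*\big(\xi_{q_2}+t_\varepsilon(\nu+\varepsilon m)\big)\in K.$$
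Note that $p_\varepsilon\to p_2$. For $Q=[q_1,q_2]$, (2.2) gives $R_Q(p_1)=t_1\nu$ and $R_Q(p_\varepsilon)=t_\varepsilon(\nu+\varepsilon m)$. For small $\varepsilon$,
$$\langle R_Q(p_1),p_\varepsilon-p_1\rangle=0,\qquad \langle R_Q(p_\varepsilon),p_\varepsilon-p_1\rangle=\varepsilon t_\varepsilon\langle m,p_\varepsilon-p_1\rangle<0.$$
This contradicts pseudomonotonicity. □

**Lemma 3.5.** *If $\dim H\ge3$ and* (P) *holds, then $g$ is quadric.*

*Proof.* **Step 1. Construction of the weight.** For $q_1\ne q_2$ as in (P), put $p_i=\Pi_Kq_i$ and write $p_2-p_1=\rho(q_2-q_1)$. The factor $\rho$ is the same on the three sides of any nondegenerate triangle. Since $\dim K'\ge2$, it is constant on $K'\cap U$. It is positive because
$$\langle\xi_{p_2}-\xi_{p_1},q_2-q_1\rangle=\langle\xi_{q_2}-\xi_{q_1},q_2-q_1\rangle>0.$$

For $p,q\in U$, put $T_{pq}=(\xi_p-\xi_q)^\perp$. If $p\ne q$, the projection from $q+T_{pq}$ onto $p+T_{pq}$ is therefore $q+u\mapsto p+\rho u$, with $\rho=\rho(p,q)>0$. Set $\rho(p,p)=1$. For $u\in T_{pq}$ with $q+u\in U$, we integrate $\langle\xi_{p+s\rho u}-\xi_{q+su},u\rangle=0$ over $s\in[0,1]$ and obtain
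$$D(p+\rho u,p)=\rho D(q+u,q).\tag{3.7}$$

For $u\ne0$, the function $\rho\mapsto D(p+\rho u,p)/\rho$ is strictly increasing. So (3.7) for a single $u\neq0$ determines $\rho(p,q)$. Given $p,q,r\in U$, the subspace $T_{pq}\cap T_{qr}\subset T_{pr}$ is nonzero. Applying (3.7) twice to a small vector in it gives $\rho(p,r)=\rho(p,q)\rho(q,r)$. Thus $\rho(p,q)=w(p)/w(q)$ for some $w:U\to(0,\infty)$.

This function is continuous. Indeed, near any $p\ne q$ we can choose a small nonzero $u\in T_{pq}$ continuously in $p$. Then $\rho(p,q)$ is the root of a jointly continuous, strictly monotone equation.

It remains to prove (3.1). Since (3.7) passes to restrictions, we may restrict $g$ to a three-dimensional affine subspace through two given points. So let $H=\mathbb R^3$.

**Step 2. The Hessian.** Put $k_s(p,u)=2w(p)s^{-2}D(p+su,p)$. By (3.7),
$$k_s(p,u)=k_{s/\rho(p,q)}(q,u)\quad\text{for }u\in T_{pq}\text{ and small }s>0.\tag{3.8}$$
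By Alexandrov's theorem [21], there is a dense set $U_0\subset U$ of points $p$ at which $k_s(p,\cdot)$ converges to a quadratic form as $s\downarrow0$. Regard this form as defined on the hyperplane
$$L_p=\{(u,\langle\xi_p,u\rangle)\mid u\in\mathbb R^3\}\subset\mathbb R^4.$$
By (3.8), the forms for $p,q\in U_0$ agree on $L_p\cap L_q$.

Choose $p_1,\dots,p_4\in U_0$ with affinely independent gradients. The $L_{p_i}$ are the coordinate hyperplanes of a linear coordinate system on $\mathbb R^4$. The coefficient of each quadratic monomial can be read on at least two of them, and the readings agree. Hence a single quadratic form restricts to all four forms. Write its symmetric matrix in the original coordinates as
$$S=\begin{pmatrix}S_0&b\\b^T&c\end{pmatrix}.$$

For any other $p\in U_0$, the form at $p$ and the restriction of $S$ agree on each plane $L_p\cap L_{p_i}$. At least three of these planes are distinct, since the vectors $\xi_p-\xi_{p_i}$ span $\mathbb R^3$. A nonzero quadratic form in three variables cannot vanish on three distinct planes. So the two forms agree on $L_p$.

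Now let $p\in U$ be arbitrary. By (3.8), $k_s(p,u)$ tends to the value of the form $S$ at $(u,\langle\xi_p,u\rangle)$ whenever $u\in T_{pq}$ for some $q\in U_0$. Such vectors $u$ are dense, because $\nabla g(U_0)$ is dense near $\xi_p$. Since $\nabla_uk_s(p,u)=2w(p)(\xi_{p+su}-\xi_p)/s$, Lemma 2.2 shows that $\nabla g$ is differentiable at $p$, with
$$w(p)\nabla^2g(p)=S_0+b\xi_p^T+\xi_pb^T+c\,\xi_p\xi_p^T.\tag{3.9}$$
In particular, $g$ is of class $C^2$.

The Hessian is nonsingular. Suppose that $\nabla^2g(p)u=0$ with $u\ne0$. Choose $q\ne p$ with $u\in T_{pq}$, and put $\tilde u=(u,\langle\xi_p,u\rangle)\in L_p\cap L_q$. The form $S$ is positive semidefinite on $L_p$ and on $L_q$, and it vanishes at $\tilde u$. Hence $S\tilde u$ is orthogonal to $L_p+L_q=\mathbb R^4$, so $S\tilde u=0$. By (3.9), the function $\phi(s)=\langle\xi_{p+su}-\xi_p,u\rangle$ then solves $\phi'=c\phi^2/w(p+su)$ with $\phi(0)=0$. Thus $\phi\equiv0$, contrary to strict convexity.

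**Step 3. Integration.** Put
$$\ell(p)=\langle b,p\rangle+cg(p),\qquad Z(p)=S_0p+g(p)b+\ell(p)\xi_p.$$
By (3.9), $Z'=(w+\ell)\nabla^2g$. Lemma 2.3, applied to $Z\circ\nabla g^*$, shows that $w+\ell$ is a constant $\mu$ and that $Z(p)=\mu\xi_p+e$ for a fixed vector $e$. Equivalently,
$$S\hat p-(e,\mu)=w(p)(\xi_p,-1).$$
The gradient of $\Theta(\zeta)=\frac12\langle S\zeta,\zeta\rangle-\langle(e,\mu),\zeta\rangle$ is thus normal to the graph, so $\Theta$ is constant on the graph. Formula (3.2) follows, with the weight $w$ of Step 1. This proves (3.1) on the original space, and Lemma 3.1 applies. □

We can now state the classification.

**Theorem 3.1.** *For a kernel $g$ on $H$, the following are equivalent:*

(i) *$R_Q$ is pseudomonotone on $U$ for every closed convex set $Q$ meeting $U$;*

(ii) *$R_Q$ is pseudomonotone on $U$ for every segment $Q\subset U$;*

(iii) *$\dim H\le2$ or $g$ is quadric.*

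*Proof.* Clearly (i) implies (ii). Lemmas 3.4 and 3.5 show that (ii) implies (iii). Finally, (iii) implies (i) by Lemma 3.3 and by (3.4) with $z=y$. □

**Corollary 3.1.** (i) *If $\dim H\ge3$, all residuals of a kernel are monotone if and only if the kernel is quadratic.*

(ii) *A quadric kernel that is finite and strongly convex on $H$ is quadratic.*

*Proof.* (i) If $g$ is quadratic, then $R_Q=\nabla\Phi_Q$ with $w\equiv1$, so $R_Q$ is monotone.

Conversely, suppose that all residuals are monotone. Then $g$ is quadric by Theorem 3.1. For a hyperplane $K$ with normal $\nu$, write $R_K(y)=t(y)\nu$. Monotonicity gives $t(y)\ge t(y')$ whenever $\langle\nu,y-y'\rangle>0$. By continuity, $t(y)$ depends only on $\langle\nu,y\rangle$. The proof of Lemma 3.2 shows the same for $\Phi_K$, and hence for $\nabla\Phi_K(y)=w(\Pi_Ky)t(y)\nu$. Letting $y$ range over another parallel hyperplane, we find that $w$ is constant on $K\cap U$. Since $K$ is arbitrary, $w$ is constant, and Lemma 3.1 applies.

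(ii) The quadric equation has the form
$$\tfrac c2g(x)^2+(\langle b,x\rangle-\mu)g(x)+\pi(x)=0,$$
where $\pi$ has degree at most two. Dividing by $g(x)^2$ and letting $\|x\|\to\infty$ gives $c=0$. By the proof of Lemma 3.1, $w(x)=\mu-\langle b,x\rangle$ has no zero on $H$. Hence $b=0$ and $g=\pi/\mu$. □

## 4. The Algorithm and Convergence Analysis

From now on, $g$ is a kernel on $H_2$. We use the following conditions.

**Assumption 4.1.**

(C1) $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, $A\neq0$ is bounded and linear, $A(C)\subset U$, and $Q\cap U\ne\emptyset$.

(C2) $f:H_1\to\mathbb R$ is $\sigma$-strongly convex and differentiable, and $\nabla f$ is uniformly continuous on bounded sets.

(C3) The set $\Omega$ in (1.2) is nonempty.

(C4) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

The iteration below is that of [7, Algorithm 1] for $F_1=F_2=0$, with the step sizes left free.

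**Algorithm 1**

**Step 1:** Choose $x_1\in H_1$ and set $n=1$.

**Step 2:** Choose $\alpha_n>0$ and compute
$$v_n=\Pi_C^f\nabla f^*\big(\nabla f(x_n)-\alpha_nA^*R_Q(Ax_n)\big).$$

**Step 3:** Compute
$$x_{n+1}=\nabla f^*\big(\lambda_n\nabla f(x_1)+(1-\lambda_n)\nabla f(v_n)\big),$$
increase $n$ by one, and go to Step 2.

Inequalities (3.4) and (3.5) take the place of consistency in the next proof. The Halpern part of the argument is standard and follows the pattern of [7].

**Theorem 4.1.** *Let* (C1)–(C4) *hold, and let $g$ be finite with an $L$-Lipschitz continuous gradient. Suppose that either*

(a) *$g$ is quadric and strongly convex on bounded sets, and $\Lambda:=L/2$; or*

(b) *$\dim H_2\le2$, $g$ is $\varsigma$-strongly convex, and $\Lambda:=L(1+L/\varsigma)^2$.*

*If $0<\underline\alpha\le\alpha_n\le\bar\alpha<\sigma/(2\Lambda\|A\|^2)$, then $\{x_n\}$ converges strongly to $x^\dagger=\Pi_\Omega^f(x_1)$. In case* (a), *$\Omega$ is the set of minimizers of the convex function $\Phi_Q\circ A$ over $C$.*

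*Proof.* For $y$ in a bounded set, there is $c_0>0$ with $D(q,y)\ge c_0\min\{\|q-y\|,\|q-y\|^2\}$ for all $q$. Comparison with a fixed point of $Q$ shows that $\Pi_Q$ is bounded on bounded sets. By (2.4), $R_Q$ is Lipschitz continuous on bounded sets. Thus $A^*R_QA$ is continuous, and it is pseudomonotone by Theorem 3.1. Lemma 2.4 shows that $\Omega$ is closed and convex. Its description in case (a) follows from Lemma 3.2.

The definition of $v_n$ gives
$$\langle\nabla f(x_n)-\nabla f(v_n),x-v_n\rangle\le\alpha_n\langle R_Q(Ax_n),Ax-Av_n\rangle,\quad\forall x\in C.\tag{4.1}$$
Since $x^\dagger\in\Omega$ and $v_n\in C$, we can apply (3.4) or (3.5) with $p=Ax^\dagger$, $y=Ax_n$ and $z=Av_n$. Together with (4.1) and the three point identity, this yields
$$D_f(x^\dagger,v_n)\le D_f(x^\dagger,x_n)-c\|v_n-x_n\|^2,\qquad c:=\sigma/2-\bar\alpha\Lambda\|A\|^2>0.$$

Put $a_n=D_f(x^\dagger,x_n)$ and $b_n=\langle\nabla f(x_1)-\nabla f(x^\dagger),x_{n+1}-x^\dagger\rangle$. The function $\xi\mapsto D_f(x^\dagger,\nabla f^*(\xi))$ is convex with gradient $\nabla f^*(\xi)-x^\dagger$. Hence
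$$a_{n+1}\le\lambda_na_1+(1-\lambda_n)\big(a_n-c\|v_n-x_n\|^2\big),\qquad a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n.\tag{4.2}$$
In particular, $a_n\le a_1$, so $\{x_n\}$ and $\{v_n\}$ are bounded.

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. All limits below are taken along it. By (4.2), $v_n-x_n\to0$. Moreover,
$$\sigma\|x_{n+1}-v_n\|\le\lambda_n\|\nabla f(x_1)-\nabla f(v_n)\|\to0.$$
Pass to a further subsequence that attains $\limsup b_n$ and satisfies $x_n\rightharpoonup\tilde x$. Then $\tilde x\in C$, and (4.1) gives
$$\limsup\langle R_Q(Ax_n),Ax_n-Ax\rangle\le0,\quad\forall x\in C.\tag{4.3}$$

Suppose that $\tilde x\notin\Omega$. By Lemma 2.4, some $x\in C$ satisfies $\langle R_Q(Ax),A\tilde x-Ax\rangle>0$. By continuity, there is $r>0$ such that
$$\langle R_Q(Ax+u),Ax_n-Ax-u\rangle\ge0$$
for all $\|u\|\le r$ and all large $n$. Pseudomonotonicity then gives
$$r\|R_Q(Ax_n)\|\le\langle R_Q(Ax_n),Ax_n-Ax\rangle.$$
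By (4.3), $R_Q(Ax_n)\to0$. Strong convexity on bounded sets yields $Ax_n-\Pi_QAx_n\to0$. Hence $A\tilde x\in Q$, and so $\tilde x\in\Omega$, a contradiction.

Therefore $\tilde x\in\Omega$, and $\limsup b_n=\langle\nabla f(x_1)-\nabla f(x^\dagger),\tilde x-x^\dagger\rangle\le0$. Lemma 2.5 gives $a_n\to0$, so $x_n\to x^\dagger$. □

The next theorem covers constant, diminishing and adaptive step sizes, with or without the Halpern term.

**Theorem 4.2.** *Let $\dim H_2\ge3$, and let $g$ be a regular kernel that is not quadric. Take $H_1=\mathbb R^3$ and $f=\frac12\|\cdot\|^2$. There is a linear operator $A$ such that, for every $\bar\alpha>0$, one can find compact sets $C,Q$ satisfying* (C1), *a number $\theta>0$, and radii $\delta_1=\infty$ and $\delta_N>0$ $(N\ge2)$ with the following properties.*

(i) *$\Gamma=\emptyset$, and $\Omega$ consists of one point $x^*$.*

(ii) *Suppose that $0<\alpha_n\le\bar\alpha$, $\sum\alpha_n=\infty$, $0\le\lambda_n<1$ and $\lambda_n/\alpha_n\to0$. Let $N$ be such that $\lambda_n\le\theta\alpha_n$ for $n\ge N$. If $x_1\in C$ and $0<\|x_1-x^*\|<\delta_N$, then $\inf_n\|x_n-x^*\|>0$ and $\{x_n\}$ does not converge.*

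*The set $C$ is a filled ellipse centered at $x^*$.*

*Proof.* **Step 1. Two nonproportional Hessians.** Suppose that every three-dimensional affine restriction of $g$ were quadric. By Lemma 3.1, the ratio $D(x,y)/D(y,x)$ would be multiplicative on triples of points. It would then have the form $w(x)/w(y)$ on $U$, and $g$ would be quadric. So the restriction to some three-dimensional affine subspace $Y$ is not quadric. In Steps 1 and 2, we work with this restriction.

By Lemma 3.5, (P) fails for two parallel planes $K,K'\subset Y$, with direction space $T$. The failure persists under small translations of the planes. By the theorems of Rademacher [21] and Fubini, we may assume that $\nabla g$ is differentiable at almost every point of $K\cap U$ and of $K'\cap U$.

The map $\Psi=\Pi_K:K'\cap U\to K\cap U$ and its inverse are locally Lipschitz continuous. Hence, for almost every $q$, the map $\Psi$ is differentiable at $q$ and $\nabla g$ is differentiable at $q$ and at $p=\Psi(q)$. By Lemma 2.3, we can choose such a $q$ with $\Psi'(q)\notin\mathbb RI$. Differentiating the relation $\xi_{\Psi(x)}-\xi_x\perp T$ gives
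$$\langle\nabla^2g(p)\Psi'(q)u,v\rangle=\langle\nabla^2g(q)u,v\rangle,\quad\forall u,v\in T.$$
Thus the two positive definite Hessians are not proportional on $T$. Choose an isomorphism $E:\mathbb R^2\to T$ with
$$E^*\nabla^2g(q)E=I,\qquad E^*\nabla^2g(p)E=\Delta:=\operatorname{diag}(d_1,d_2),\qquad 0<d_1<d_2.$$

For $v=(1,1)^T$, the vectors $v$ and $\Delta v$ are independent. So some $u_0$ satisfies $\langle v,u_0\rangle\langle\Delta v,u_0\rangle<0$. Fix $B=vv^T+\tau I$ with $\tau>0$ so small that $\langle B\Delta u_0,u_0\rangle<0$. Put $M=u_0u_0^T+\tau'I$. As $\tau'\downarrow0$, the trace of $MB\Delta$ has a negative limit, while its determinant is positive and tends to zero. Fix $\tau'>0$ so that $MB\Delta$ has two distinct negative eigenvalues. With $W=M^{1/2}$, the same holds for the similar matrix
$$J:=WB\Delta W.$$
Define $A:\mathbb R^2\times\mathbb R\to H_2$ by $A(x,t)=EWx+tp$.

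**Step 2. The set $Q$.** For $0<\varepsilon<1/\|B\|$, put $\Sigma=\varepsilon B(I-\varepsilon B)^{-1}$ and $\nu=(\xi_p-\xi_q)/\|\xi_p-\xi_q\|^2$. Let
$$Q=\{q+Ez-s\nu\mid z\in\mathbb R^2,\ \tfrac12\langle\Sigma z,z\rangle\le s\le1\}.$$
Then $Q\cap K=\emptyset$, and $\Pi_Qp=q$ by (2.2). For small $u$, local Lipschitz continuity gives
$$\Pi_Q(p+Eu)=q+Ez-\tfrac12\langle\Sigma z,z\rangle\nu,\qquad z=O(\|u\|).$$
The residual $R=R_Q(p+Eu)$ is normal to $Q$ at this point, so
$$E^*R=\langle R,\nu\rangle\Sigma z=\Sigma z+o(\|u\|).$$
Expanding $\nabla g$ at $p$ and $q$ gives $E^*R=\Delta u-z+o(\|u\|)$. Eliminating $z$, we obtain $E^*R=\varepsilon B\Delta u+o(\|u\|)$. Therefore
$$V(x):=WE^*R_Q(p+EWx)=\varepsilon Jx+o(\|x\|).\tag{4.4}$$
Since $Q\subset Y$, the map $V$ is the same whether it is computed in $Y$ or in $H_2$.

**Step 3. The set $C$.** Let $C=C_0\times\{1\}$, where
$$C_0=\{x\in\mathbb R^2\mid\langle WBWx,x\rangle\le r^2\}.$$
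For small $r>0$, we have $A(C)\subset K\cap U$, so $\Gamma=\emptyset$. Identify $C$ with $C_0$. For $x_1\in C_0$, the algorithm becomes
$$x_{n+1}=\lambda_nx_1+(1-\lambda_n)G_{\alpha_n}(x_n),\qquad G_\alpha(x):=P_{C_0}(x-\alpha V(x)).$$
We have $0\in\Omega$. Any $x\in\Omega$ satisfies $V(x)+tWBWx=0$ for some $t\ge0$. Then, by (4.4),
$$\varepsilon d_1\|Wx\|\le\|(\varepsilon\Delta+tI)Wx\|=\|(WB)^{-1}(V(x)-\varepsilon Jx)\|=o(\|x\|).$$
For small $r$, this forces $x=0$, which proves (i).

**Step 4. The iterates stay away from $0$.** Let $|\cdot|$ be the maximum norm in an eigenbasis of $J$. We have $\|G_\alpha(x)-x\|\le\alpha\|V(x)\|$ on $C_0$. So we can choose first $\varepsilon$ and then $r$ small enough that Step 3 applies and
$$|G_\alpha(x)|\ge\tfrac34|x|,\quad\forall x\in C_0,\ 0<\alpha\le\bar\alpha.\tag{4.5}$$
The eigenvalues of $J$ are negative. By (4.4), there are $\gamma,r_0>0$ such that, for $|x|\le r_0$ and $0<\alpha\le\bar\alpha$, the projection is inactive and
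$$|G_\alpha(x)|\ge(1+\gamma\alpha)|x|.\tag{4.6}$$

Put $m=\frac12\min\{|x_1|,r_0\}$ and $\beta=2\max\{1,\max_{C_0}|x|/r_0\}$, so that $|x_1|\le\beta m$. Choose $\theta>0$ with
$$\theta(1+\gamma\bar\alpha+\beta)\le\gamma,\qquad\theta\bar\alpha(\tfrac32+\beta)\le\tfrac12.$$
Suppose that $n\ge N$ and $|x_n|\ge m$. If $|x_n|\le r_0$, then (4.6) gives
$$|x_{n+1}|\ge\big((1-\lambda_n)(1+\gamma\alpha_n)-\lambda_n\beta\big)m\ge m.$$
If $|x_n|>r_0\geq 2m$, then (4.5) gives
$$|x_{n+1}|\ge\big(\tfrac32(1-\lambda_n)-\lambda_n\beta\big)m\ge m.$$

It remains to ensure that $|x_n|\ge m$ for $n\le N$. This is trivial for $N=1$. For $N\ge2$, consider the linear recursion
$$z_1=x_1,\qquad z_{n+1}=\lambda_nx_1+(1-\lambda_n)(I-\alpha_n\varepsilon J)z_n.$$
Each eigencoordinate of $z_n$ equals that of $x_1$ times a factor of at least one, so $|z_n|\ge|x_1|$. By (4.4), $x_n=z_n+o(|x_1|)$ for $n\le N$ as $x_1\to0$, uniformly in the parameters. This provides $\delta_N$. Hence $|x_n|\ge m>0$ for all $n$.

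**Step 5. Nonconvergence.** Suppose that $x_n\to\bar x$. Since $\lambda_n\to0$, also $v_n\to\bar x$. By Step 4, $\bar x\notin\Omega$, so $\langle V(\bar x),x-\bar x\rangle<0$ for some $x\in C_0$. From (4.1),
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2+2\alpha_n\langle V(x_n),x-v_n\rangle+\lambda_n(\operatorname{diam}C_0)^2.$$
Since $\lambda_n/\alpha_n\to0$ and $\sum\alpha_n=\infty$, summation gives $\|x_n-x\|^2\to-\infty$. This is impossible. □

**Corollary 4.1.** *Let $g:H_2\to\mathbb R$ be strongly convex with a Lipschitz continuous gradient. The following are equivalent:*

(i) *$\dim H_2\le2$ or $g$ is quadratic;*

(ii) *all residuals $R_Q$ are pseudomonotone;*

(iii) *for all data satisfying* (C1)–(C4), *Algorithm 1 with any sufficiently small constant step size converges strongly from every starting point.*

*Proof.* Theorem 3.1 and Corollary 3.1(ii) show that (i) and (ii) are equivalent. Theorem 4.1 shows that (i) implies (iii). If (i) fails, then $g$ is regular and not quadric, and Theorem 4.2 with $\bar\alpha=1$ contradicts (iii). □

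**Remark 4.1.** The self-adaptive rule [7, (3.2)] does not prevent the failure. Given parameters $\alpha,\varpi>0$ and $\eta>1$, it selects the smallest $t\in\varpi\eta^{\mathbb Z}$ with $\alpha D_f(y,x_n)\le tD_g(Ay,Ax_n)$, where $y$ is the unprojected trial point. Let $f=\frac12\|\cdot\|^2$, and let $g$ be $\varsigma$-strongly convex with an $L$-Lipschitz continuous gradient. Since $y-x_n\in\operatorname{ran}A^*$, the selected step satisfies
$$\frac{\alpha}{L\|A\|^2}\le\alpha_n\le\frac{\eta\alpha}{\varsigma s_A^2},$$
where $s_A$ is the least positive singular value of $A$. In Theorem 4.2, $A$ is chosen before $\bar\alpha$, so the theorem applies to these steps. This does not conflict with [7, Theorem 3.1], which assumes $\Gamma\ne\emptyset$.

## 5. Examples

**Example 5.1.** Let $g(y)=\sqrt{1+\|y\|^2}$ on any Hilbert space. Its graph is a sheet of a hyperboloid, and (3.1) holds with $w=g$:
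$$g(x)D(y,x)=g(x)g(y)-\langle x,y\rangle-1=\cosh d(\hat x,\hat y)-1,$$
where $d$ is the hyperbolic distance. All residuals are pseudomonotone, but in dimension at least three some are not monotone. Theorem 4.1(a) applies with $L=1$. Under (C1)–(C4), any constant step size below $\sigma/\|A\|^2$ gives strong convergence. The limit minimizes over $C$ the hyperbolic distance between the lifts of $Ax$ and $Q$.

**Example 5.2.** Let $g(y)=\sum_{i=1}^3(y_i\log y_i-y_i)$ and $Q=\mathbb R(1,1,1)$. The projection replaces each coordinate by the geometric mean. For $p=(1,8,64)$ and $y=(9,18,72)$,
$$R_Q(p)=(\log8)(-1,0,1),\qquad R_Q(y)=\tfrac{\log2}{3}(-4,-1,5),\qquad y-p=(8,10,8).$$
Thus $\langle R_Q(p),y-p\rangle=0$, while $\langle R_Q(y),y-p\rangle=-\frac23\log2$. The entropy is regular and not quadric, so Theorem 4.2 applies.

**Example 5.3.** Let $g(y)=\frac12\|y\|^2+\varepsilon\cos y_1$ on $\mathbb R^m$, with $0<\varepsilon<1$. This kernel satisfies the assumptions of [7]. Statement (iii) of Corollary 4.1 holds for $m\le2$ and fails for every $m\ge3$, however small $\varepsilon$ is.

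## 6. Conclusion

We showed that the residuals of a kernel are all pseudomonotone exactly when the dimension is at most two or the kernel is quadric. Among strongly convex kernels with Lipschitz continuous gradients, the same condition decides whether the Bregman CQ algorithm with small constant steps converges on all problems that have a generalized solution. The geometry of $H_1$ can be chosen freely within (C2), so the restriction falls only on the image space. Our counterexamples are also split variational inequalities, with $F_1=F_2=0$. Convergence for inconsistent problems with nonzero $F_1$ and $F_2$ is not addressed here.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

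[3] H. K. Xu, Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces, Inverse Probl. 26 (2010), 105018.

[4] Y. Censor, M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, Pure Appl. Funct. Anal. 3 (2018), 565-586.

[5] D. A. Lorenz, F. Schöpfer, S. Wenger, The linearized Bregman method via split feasibility problems: analysis and generalizations, SIAM J. Imaging Sci. 7 (2014), 1237-1262.

[6] Y. Hao, J. Zhao, New Bregman projection algorithms for solving the split feasibility problem, J. Nonlinear Var. Anal. 7 (2023), 971-984.

[7] L. Liu, S. Y. Cho, A Bregman projection algorithm with self adaptive step sizes for split variational inequality problems involving non-Lipschitz operators, J. Nonlinear Var. Anal. 8 (2024), 396-417.

[8] Y. Censor, A. R. De Pierro, M. Zaknoon, Steered sequential projections for the inconsistent convex feasibility problem, Nonlinear Anal. 59 (2004), 385-405.

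[9] H. H. Bauschke, P. L. Combettes, D. Noll, Joint minimization with alternating Bregman proximity operators, Pac. J. Optim. 2 (2006), 401-424.

[10] D. Noll, Alternating Bregman projections and convergence of the EM algorithm, preprint.

[11] L. Zhang, H. Chen, H. Wang, H. Zhang, Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems, arXiv:2603.29348.

[12] Y. Censor, S. Dey, Multi-split multiple-sets implicit convex feasibility seeking as split inverse problems, arXiv:2610.39991.

[13] J. Jerónimo-Castro, L. Montejano, E. Morales-Amaya, Flat grazes of convex bodies and local characterization of quadrics, arXiv:2503.00212.

[14] V. Soltan, Convex quadric surfaces, arXiv:1005.5090.

[15] R. Nock, F. Nielsen, S. Amari, On conformal divergences and their population minimizers, IEEE Trans. Inform. Theory 62 (2016), 527-538.

[16] K. Nomizu, T. Sasaki, Affine Differential Geometry, Cambridge University Press, Cambridge, 1994.

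[17] H. H. Bauschke, J. M. Borwein, P. L. Combettes, Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, Commun. Contemp. Math. 3 (2001), 615-647.

[18] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[19] R. W. Cottle, J. C. Yao, Pseudomonotone complementarity problems in Hilbert space, J. Optim. Theory Appl. 75 (1992), 281-295.

[20] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

[21] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.
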